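# Logarithmic Dependence on the Smoothing Parameter in a Least-Squares Method for Minimizing Sums of Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Tal, Teboulle, and Yang proved that their reweighted least-squares algorithm for a sum of Euclidean norms converges for each fixed smoothing parameter $\varepsilon$. We show that, for fixed data of full column rank, the error in the smoothed objective after $k$ iterations is at most $C\log(1/\varepsilon)/k$, with $C$ independent of the starting point and of $\varepsilon\in(0,1/2]$. Earlier general bounds have $1/\varepsilon$ in place of the logarithm. With $\varepsilon$ proportional to $\delta$, accuracy $\delta$ in the nonsmooth problem is reached in $O(\log(1/\delta))$ iterations for $l_1$ problems and for problems with a unique, strictly complementary solution. The constants depend on the data, and an explicit bound is obtained only for $l_1$ problems. Examples show that neither the logarithm nor the power of $k$ can be improved.

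## 1. Introduction

This paper concerns the CSSA algorithm (a combination of smoothing and successive approximation), which Ben-Tal, Teboulle, and Yang [3] proposed for the limit analysis of beams, trusses, and plates. The algorithm minimizes a sum $f$ of Euclidean norms by applying iteratively reweighted least squares to a smoothed function $f_\varepsilon$. The main theorem of [3] states that the iterates $x_k$ converge to the minimizer $x_\varepsilon^*$ of $f_\varepsilon$ from every starting point. It gives no rate, although the computations in [3] show little sensitivity to $\varepsilon$.

Later rates do not account for this insensitivity. Linear convergence for fixed smoothing was studied by Voss and Eckhardt [20] and by Chan and Mulet [5], without uniformity as $\varepsilon\to0$. The closest earlier result is due to Beck [1], see also [11]. It bounds the error by $O(1/(\varepsilon k))$, which gives $O(\delta^{-2})$ iterations for accuracy $\delta$ in $f$. Linear rates with adaptive smoothing are known under null space conditions, locally [6] and globally [13]–[15]. Without smoothing there are local rates [12], [21], but the iteration can stall at a nonoptimal point [18]. Further complexity bounds are available for different algorithms, which damp or alter the weights [8], [18] or follow a central path [22].

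We leave the algorithm and the assumptions of [3] unchanged. Our main contribution is the estimate
$$f_\varepsilon(x_k)-f_\varepsilon(x_\varepsilon^*)\le \frac{C\log(1/\varepsilon)}{k}\qquad(k\ge1,\ 0<\varepsilon\le 1/2),$$
where $C$ depends only on the data. We also bound the error in $f$. With $\varepsilon$ proportional to $\delta$, each fixed problem is solved to accuracy $\delta$ in $O(\delta^{\alpha-1}+\log(1/\delta))$ iterations, for some $\alpha\in(0,1]$ depending on the problem. We have $\alpha=1$ for $l_1$ problems and for problems with a unique, strictly complementary solution. In the latter case, after $O(\log(1/\varepsilon))$ iterations, $x_k\to x_\varepsilon^*$ linearly with a ratio independent of $\varepsilon$.

The difficulty is that a residual which is large at the optimum can be driven down to size $\varepsilon$ in a single step, and this might happen repeatedly. After the preliminaries in Sections 2 and 3, we prove in Section 4 that the resulting delay is $O(\log(1/\varepsilon))$. The proof uses compactness, so its constant is not explicit. The rates are derived in Section 5. Section 6 gives an explicit bound for $l_1$ problems, whose constants depend only on the matrix but can be exponential in its dimensions. Section 7 contains the examples.

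## 2. The Problem and Its Dual

Let $A_i\in\mathbb R^{p\times n}$, $b_i\in\mathbb R^p$, and $r_i(x)=A_ix-b_i$ for $i=1,\dots,N$. We call each index $i$ a *block*. Writing $|\cdot|$ for the Euclidean norm, we consider
$$\text{(P)}\qquad f^*=\min\Big\{f(x):=\sum_{i=1}^N|r_i(x)| : x\in\mathbb R^n\Big\}.$$
The diagonal weights of [3] are absorbed in $A_i$ and $b_i$. Let $A$, $b$, and $r$ be obtained by stacking the blocks. As in [3], we assume throughout that $pN>n$ and $\operatorname{rank}A=n$. The solution set $X^*$ is then nonempty and compact.

Let $L$ be the range of $A$. The dual problem is
$$\text{(D)}\qquad \max\{-\langle b,y\rangle : y\in L^\perp,\ |y_i|\le1\text{ for all }i\},$$
and its value is $f^*$. For $y\in L^\perp$ we have $-\langle b,y\rangle=\langle y,r(x)\rangle$ for every $x$. Hence any solution $y^*$ of (D) satisfies
$$f(x)-f^*=\sum_i\big(|r_i(x)|-\langle y_i^*,r_i(x)\rangle\big).\tag{2.1}$$
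Thus $x\in X^*$ exactly when $r_i(x)=0$ for $|y_i^*|<1$ and $r_i(x)\in\mathbb R_+y_i^*$ for $|y_i^*|=1$. In particular, $X^*$ is a polytope.

We call (P) *nondegenerate* if it has a unique solution $x^*$ and (D) has a solution with $|y_i^*|<1$ whenever $r_i(x^*)=0$. For $p=1$ uniqueness suffices, since a solvable linear program has a strictly complementary pair of solutions [9].

The letters $C$ and $c$ denote positive constants that depend only on $A$ and $b$ and may change from line to line. Except in Section 6, we take $0<\varepsilon\le1/2$. We write $\lambda=\log(1/\varepsilon)\ge\log2$.

## 3. The CSSA Algorithm

Put
$$w_i(x)=(|r_i(x)|^2+\varepsilon^2)^{1/2},\qquad f_\varepsilon(x)=\sum_iw_i(x),$$
so that $f<f_\varepsilon\le f+N\varepsilon$. We call $w_i$ the *size* of block $i$. Starting from any $x_0$, the algorithm computes
$$x_{k+1}=\operatorname*{argmin}_x\sum_i\frac{|r_i(x)|^2}{w_i(x_k)}.\tag{3.1}$$
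With $r_i^k=r_i(x_k)$ and $w_i^k=w_i(x_k)$, define
$$u_i^k=\frac{r_i^k}{w_i^k},\qquad y_i^k=\frac{r_i^{k+1}}{w_i^k},\qquad d_i^k=y_i^k-u_i^k,\qquad E_k=\sum_iw_i^k|d_i^k|^2.$$
Thus $d_i^k$ is the change of the $i$th residual relative to its size. We omit the index $k$ when it is clear.

The normal equations of (3.1) say that $y^k\in L^\perp$. Since $(w_id_i)_i=r^{k+1}-r^k\in L$, we have $\sum_iw_i\langle y_i,d_i\rangle=0$. Consequently
$$-\langle b,y^k\rangle=\sum_iw_i|y_i|^2=f_\varepsilon(x_k)-E_k-\sum_i\frac{\varepsilon^2}{w_i}.\tag{3.2}$$
We also set
$$R(x,\bar x)=\sum_i\frac{|r_i(x)-r_i(\bar x)|^2}{w_i(x)}.$$
The next lemma collects elementary facts. The descent property and the boundedness of the iterates go back to [3].

**Lemma 3.1.** *The following hold for all $k\ge0$.*

(a) $f_\varepsilon(x_{k+1})\le f_\varepsilon(x_k)-E_k/2$.

(b) $f_\varepsilon(x_k)-f_\varepsilon(\bar x)\le\sqrt{E_kR(x_k,\bar x)}$ *for every $\bar x$.*

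(c) $|w_i^{k+1}-w_i^k|\le w_i^k|d_i^k|$.

(d) $f_\varepsilon(x_{k+1})\le F$ *and* $|d_i^k|\le G$, *where the constants $F\ge f^*+N+1$ and $G$ depend only on $A$ and $b$.*

*Proof.* Sum the inequalities $2w_i^{k+1}\le w_i+(w_i^{k+1})^2/w_i=w_i+w_i|y_i|^2+\varepsilon^2/w_i$ and use (3.2) to obtain (a). By convexity and $y\in L^\perp$,
$$f_\varepsilon(x_k)-f_\varepsilon(\bar x)\le\langle u,r^k-r(\bar x)\rangle=-\langle d,r^k-r(\bar x)\rangle,$$
and the Cauchy–Schwarz inequality gives (b). Part (c) is the triangle inequality.

For (d) we use the theorem of [2]: if an overdetermined system has full column rank, its least-squares solution for any positive diagonal weights lies in the convex hull of the solutions of its nonsingular square subsystems. Applied to (3.1), it confines $x_{k+1}$ to a fixed compact set. Next, $y^k$ minimizes $\sum_iw_i|y_i-u_i|^2$ over $L^\perp$. The same theorem, applied to a fixed basis of $L^\perp$, gives $|y^k|\le C|u^k|\le C\sqrt N$. □

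## 4. Convergence Analysis

In this section we show that all relative steps become small simultaneously within $O(\lambda)$ iterations. We separate the blocks according to their sizes, as is done in layered least squares [19]. The first lemma controls the effect of one group of blocks on the other.

**Lemma 4.1.** *There are $\chi,\beta>0$, depending only on $A$ and $b$, such that for every set $S$ of blocks and all $y,y'\in L^\perp$,*
$$\Big|\sum_{i\in S}\langle y_i-y_i',v_i\rangle\Big|\le\chi\max_{i\notin S}|y_i-y_i'|\sum_{i\in S}|v_i|,$$
*provided that $v\in L$, or that $v=r(x)$ with $\sum_{i\in S}|r_i(x)|<\beta$. An empty maximum is zero.*

*Proof.* Let $L_S$ be the restriction of $L$ to the blocks in $S$. The restriction map $L\to L_S$ has a linear right inverse. So, if $v_S\in L_S$, there is $v'\in L$ with $v_S'=v_S$ and $\sum_i|v_i'|\le\chi\sum_S|v_i|$. The inequality follows from $\langle y-y',v'\rangle=0$.

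Choose $\beta>0$ smaller than every nonzero number $\operatorname{dist}(b_S,L_S)$. Then $\sum_S|r_i(x)|<\beta$ forces $b_S\in L_S$, and hence $r_S(x)\in L_S$. □

The second lemma is modeled on the monotonicity of the weighted error in Lawson's algorithm [16]. We apply that idea to a subset of the blocks and keep track of the smoothing.

**Lemma 4.2.** *Fix $k$ and a nonempty set $S$ of blocks. Let*
$$M=\sum_Sw_i^k,\qquad \ell=\sum_S\langle y_i^k,r_i^k\rangle,\qquad Z=\sum_S\frac{\varepsilon^2}{w_i^k},$$
*and let $M^+,\ell^+$ be the first two sums at iteration $k+1$. Suppose $M^+<\beta$, and put $\xi=\chi M^+\max_{i\notin S}|y_i^{k+1}-y_i^k|$. Then*
$$\ell\le M^+,\qquad (M^+)^2\le M(\ell^++Z+\xi),\tag{4.1}$$
*and, for every $\theta>0$,*
$$\ell^+-\theta M^+\ge\theta(\ell-\theta M)+\frac12\sum_Sw_i^k|y_i^k-\theta u_i^k|^2+\frac{\theta^2-1}{2}Z-\xi.\tag{4.2}$$

*Proof.* First, $\ell=\sum_S\langle r_i^{k+1},u_i\rangle\le M^+$. Let $P=\sum_Sw_i|y_i|^2=\sum_S\langle y_i^k,r_i^{k+1}\rangle$. Lemma 4.1 gives $|\ell^+-P|\le\xi$, and the Cauchy–Schwarz inequality gives $(M^+)^2\le M(P+Z)$. This proves (4.1).

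It also yields $2\theta M^+\le\theta^2M+P+Z$, so that
$$\ell^+-\theta M^+\ge\tfrac12(P-\theta^2M-Z)-\xi.$$
Substituting $P=\sum_Sw_i|y_i-\theta u_i|^2+2\theta\ell-\theta^2(M-Z)$ gives (4.2). □

We can now prove the result on which the rates rest. The ratio $\ell/M$ acts as the growth factor of the small blocks. We show that, apart from finitely many levels, it cannot cross a level downward. Growth or decay at a definite rate therefore persists, and so it can last only $O(\lambda)$ iterations.

**Theorem 4.1.** *For every $\eta>0$ there is $C_\eta$, depending only on $A$, $b$, and $\eta$, with the following property. For every $x_0$ and every $\varepsilon\in(0,1/2]$, some $k$ with $1\le k\le C_\eta\log(1/\varepsilon)$ satisfies*
$$\max_i|d_i^k|\le\eta.\tag{4.3}$$

*Proof.* If $f^*=0$, then $Ax_1=b$ and $d^1=0$. Let $f^*>0$ and suppose that the assertion fails. Then for each $\nu=1,2,\dots$ there is a run of the algorithm, with parameters $\varepsilon_\nu$ and $\lambda_\nu$, in which (4.3) fails for $1\le k\le\nu^2\lceil\lambda_\nu\rceil$.

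Divide this range into $\nu$ equal intervals. Since $\sum_{k\ge1}E_k\le2F$, one of them, say $I_\nu$, satisfies
$$|I_\nu|\ge\nu\lambda_\nu,\qquad E_k\le2F/\nu\quad\text{and}\quad\max_i|d_i^k|>\eta\quad(k\in I_\nu).\tag{4.4}$$

A *sample* is a choice of times $k=k_\nu\in I_\nu$, for infinitely many $\nu$, whose distances from both ends of $I_\nu$, divided by $\lambda_\nu$, tend to infinity. The midpoints form a sample. Subsequences of samples are samples, and so are shifts by $O(\lambda_\nu)$ once finitely many terms are discarded. All limits below are taken as $\nu\to\infty$, and we usually suppress $\nu$. We write $s\ll t$ if $s/t\to0$, and $s\asymp t$ if $s/t$ and $t/s$ are bounded.

Order the blocks by size, breaking ties by index. A sample is *regular* if this order is constant along it, all $y_i$ and $u_i$ converge, and all ratios $w_i/w_{i'}$ converge in $[0,\infty]$. Every sample has a regular subsequence.

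In a regular sample, call block $i$ *moving* if $\lim d_i\ne0$. By (4.4) there is a moving block; let $a$ be the largest one. The *depth* of the sample is the number of blocks $i$ with $w_a\ll w_i$. Since $w_a|d_a|^2\le E_k\to0$, whereas $\max_iw_i\ge f^*/N$, the depth lies between $1$ and $N-1$. Let $j$ be the least depth of any regular sample.

At each time $k$, let $H_k$ consist of the $j$ largest blocks and $S_k$ of the others. Let $M_k,\ell_k,Z_k$ be the sums of Lemma 4.2 over $S_k$, and put $\sigma_k=\ell_k/M_k$. By Lemma 3.1,
$$\varepsilon\le M_k\le F,\qquad M_{k+1}\le(1+G)M_k,\qquad|\sigma_k|\le1+G,\qquad Z_k\le N\varepsilon.$$
A sample is *separated* if $M_k\ll\min_{i\in H_k}w_i^k$.

*Step 1: Two kinds of regular samples.* By the minimality of $j$, every regular sample has $w_a\ll w_i$ for all $i\in H_k$. No such block is moving, so
$$\max_{i\in H_k}|d_i^k|\to0\quad\text{along every sample}.\tag{4.5}$$
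Moreover, $a\in S_k$. If $w_a\asymp M_k$, the sample is separated.

Otherwise $w_a\ll M_k$, and we call the sample *quiet*. In a quiet sample $\varepsilon\ll M_k$, and no block of size comparable to $M_k$ is moving. Hence
$$\sigma_k-1=\frac1{M_k}\Big(\sum_{S_k}w_i\langle d_i,u_i\rangle-Z_k\Big)\to0.$$
Passing to regular subsequences, we conclude that a sample is separated whenever $\sigma_k$ stays away from $1$ or $M_k=O(\varepsilon)$.

*Step 2: Along a separated sample, $S_{k+1}=S_k$ eventually, and Lemma 4.2 applies to this set with $\xi=o(M_k)$.* By (4.5), the sizes in $H_k$ change by a factor $1+o(1)$. The other sizes grow by at most the factor $1+G$. Thus $S_{k+1}=S_k$ eventually, and $M_{k+1}\to0$. For $i\in H_k$,
$$y_i^{k+1}-y_i^k=d_i^{k+1}+\big(w_i^k/w_i^{k+1}-1\big)y_i^k\to0,$$
by (4.5) at times $k$ and $k+1$. This gives $\xi=o(M_k)$.

*Step 3: There are finitely many critical levels.* Call $\theta>0$ *critical* if some separated sample satisfies
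$$\sum_{S_k}w_i|y_i-\theta u_i|^2+Z_k=o(M_k).\tag{4.6}$$
We may take this sample to be regular. It then has fixed sets $H=H_k$, $S=S_k$, and $J=\{i\in S:w_i\asymp M_k\}$. It suffices to show that $H$ and $J$ determine $\theta$. Take two such samples with the same sets, mark the second by primes, and compare them term by term. Let $\hat y$ and $\hat y'$ be the limits of $y$ and $y'$.

We first show that $\hat y_i=\hat y_i'$ on $H$. For $i\in H$ we have $\varepsilon\ll w_i$ and $d_i\to0$. So $u_i\to\hat y_i$ and $|\hat y_i|=1$, and likewise for the second sample. Suppose that $T=\{i\in H:\hat y_i\ne\hat y_i'\}$ is nonempty, and put $\mu=\max_T(w_i+w_i')$. Separation gives $M+M'\ll\mu$. Lemma 4.1, applied to the set $T\cup S$ and to $v=r-r'\in L$, gives
$$\sum_{i\in T\cup S}\langle y_i-y_i',r_i-r_i'\rangle=o(\mu).$$
The terms with $i\in S$ are $o(\mu)$. Each term with $i\in T$ equals
$$(w_i+w_i')\big(1-\langle\hat y_i,\hat y_i'\rangle+o(1)\big),$$
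so these terms add up to at least a positive multiple of $\mu$. This contradiction shows that $T$ is empty.

Now (4.6) gives $\ell=\theta(M-Z)+o(M)=\theta M+o(M)$. For the second sample it gives $|u_i'|\to1$ and $|\hat y_i'|=\theta'$ on $J$. Since $M\to0$, Lemma 4.1 applies to $S$ and $v=r$, and yields
$$\ell=\sum_S\langle y_i',r_i\rangle+o(M)\le\theta'M+o(M).$$
Hence $\theta\le\theta'$, and by symmetry $\theta=\theta'$.

*Step 4: No downward crossing.* Let $\theta\ne1$ be positive and not critical. If $\theta<1$, assume also that $\varepsilon\ll M_k$ along every sample. We claim that no sample satisfies $\sigma_k\ge\theta>\sigma_{k+1}$.

Suppose that one does. Pass to a subsequence on which both $k$ and $k+1$ are regular. Assume first that the sample $k$ is not separated. Then it is quiet, and its $j$th and $(j+1)$th largest sizes are comparable. Its $j+1$ largest blocks are not moving, so their sizes change by a factor $1+o(1)$, while no size grows by more than the factor $1+G$. The $j$th and $(j+1)$th largest sizes therefore remain comparable at time $k+1$, and that sample is quiet too. Then $\sigma_k\to1$ and $\sigma_{k+1}\to1$, which is incompatible with $\theta\ne1$.

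So the sample is separated, and (4.2) gives
$$\sum_{S_k}w_i|y_i-\theta u_i|^2+(\theta^2-1)Z_k\le o(M_k).$$
If $\theta>1$, both terms are nonnegative. If $\theta<1$, then $Z_k=o(M_k)$ by assumption. In either case (4.6) holds, a contradiction.

*Step 5: Along every sample, $\limsup\sigma_k\le1$.* Otherwise, by Step 3, there are a noncritical $\theta>1$ and a sample $k_\nu$ with $\sigma_{k_\nu}\ge\theta$. Choose integers $t_\nu=O(\lambda_\nu)$ with $\theta^{t_\nu}\varepsilon_\nu>F$. Any choice of times from the ranges $[k_\nu,k_\nu+t_\nu]$ is a sample.

For large $\nu$ we must have $\sigma_k\ge\theta$ throughout this range, since otherwise the first crossing times would contradict Step 4. In the same way, Steps 1 and 2 show that $S_{k+1}=S_k$ throughout the range. By (4.1), $M_{k+1}\ge\ell_k\ge\theta M_k$ there. Hence $M_{k_\nu+t_\nu}>F$, which is impossible.

*Step 6: Along every sample, $\varepsilon\ll M_k$.* Otherwise $M_k\le K\varepsilon$ along some sample, for a fixed $K$. For each fixed $t\ge0$ we then have $M_{k+t}\le K(1+G)^t\varepsilon$, so the sample $k+t$ is separated. By (4.4) and (4.5), $S_{k+t}$ eventually contains a block with $|d_i^{k+t}|>\eta$. Thus (4.2) with $\theta=1$ gives
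$$\ell_{k+t+1}-M_{k+t+1}\ge\ell_{k+t}-M_{k+t}+\tfrac12\eta^2\varepsilon-o(\varepsilon).$$
Initially $\ell_k-M_k\ge-(2+G)K\varepsilon$. For a sufficiently large fixed $t$, it follows that $\ell_{k+t}-M_{k+t}\ge\varepsilon$ eventually. Then $\sigma_{k+t}\ge1+K^{-1}(1+G)^{-t}$, contrary to Step 5.

*Step 7: Along every sample, $\liminf\sigma_k\ge1$.* Otherwise there are a noncritical $\theta\in(0,1)$ and a sample $k_\nu$ with $\sigma_{k_\nu}<\theta$. Fix $\theta_1\in(\theta,1)$ and integers $t_\nu=O(\lambda_\nu)$ with $\theta_1^{-t_\nu}\varepsilon_\nu>F$.

By Step 6, Step 4 now applies to $\theta$. So for large $\nu$ we have $\sigma_k<\theta$ throughout $[k_\nu-t_\nu,k_\nu]$. Every sample from $[k_\nu-t_\nu,k_\nu-1]$ is therefore separated, and along it (4.1) and Step 6 give
$$M_{k+1}^2\le\theta M_kM_{k+1}+o(M_k^2).$$
Consequently, for large $\nu$, $M_{k+1}\le\theta_1M_k$ throughout this range. Hence $M_{k_\nu-t_\nu}>F$, which is impossible.

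*Step 8: Conclusion.* Take a regular sample of depth exactly $j$. It has $w_a\asymp M_k$. It is therefore separated, and $\sum_{S_k}w_i|d_i|^2\ge\kappa M_k$ eventually, for some $\kappa>0$. By (4.2) with $\theta=1$,
$$(\sigma_{k+1}-1)M_{k+1}\ge(\sigma_k-1)M_k+\tfrac12\kappa M_k-o(M_k).$$
By Steps 5 and 7, both terms containing $\sigma$ are $o(M_k)$. This contradiction proves the theorem. □

## 5. A Stopping Rule and Rates of Convergence

Condition (4.3) can be checked during the computation, and it provides a dual certificate.

**Lemma 5.1.** *If (4.3) holds, then $y^k/(1+\eta)$ is feasible for (D), and*
$$f_\varepsilon(x_k)-f^*\le f_\varepsilon(x_k)+\frac{\langle b,y^k\rangle}{1+\eta}\le\eta f_\varepsilon(x_k)+N\varepsilon.$$

*Proof.* We have $|y_i|\le1+\eta$ and $E_k\le\eta^2f_\varepsilon(x_k)$. By (3.2), $-\langle b,y^k\rangle\ge(1-\eta^2)f_\varepsilon(x_k)-N\varepsilon$. □

Near $X^*$ we use two classical results. The Łojasiewicz inequality [4, Corollary 2.6.7] concerns continuous semialgebraic functions $g,h$ on a compact semialgebraic set. If $g$ vanishes wherever $h$ does, then $|g|$ is at most a constant times $|h|^\gamma$, for some $\gamma\in(0,1]$. Thus, for some $\gamma\in(0,1]$,
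$$\operatorname{dist}(x,X^*)\le C(f(x)-f^*)^\gamma\quad\text{whenever }f(x)\le F.\tag{5.1}$$
Hoffman's theorem [10] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. It gives (5.1) with $\gamma=1$ when $p=1$.

Put $\alpha=1$ if $p=1$ or (P) is nondegenerate. Otherwise let $\alpha$ be any fixed exponent $\gamma$ for which (5.1) holds.

**Lemma 5.2.** *There is $\delta_0\in(0,1]$ such that every $x$ with $f(x)-f^*\le\delta_0$ admits $\bar x\in X^*$ with*
$$R(x,\bar x)\le C(f(x)-f^*)^\alpha\quad\text{for all }\varepsilon.$$

*Proof. Case 1: (5.1) holds with $\gamma=\alpha$.* For a set $S$ of blocks, let $X_S^*$ be the polytope of solutions whose residuals vanish on $S$. By compactness and Hoffman's theorem, there is $\beta'>0$ with the following property. If $x'\in X^*$ and $\sum_S|r_i(x')|<\beta'$, then $X_S^*$ is nonempty and $\operatorname{dist}(x',X_S^*)\le C\sum_S|r_i(x')|$.

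Start with $S=\emptyset$ and a point $x'\in X^*$ nearest to $x$. If $|r_i(x')|>2|r_i(x)|$ for some $i$, then $i\notin S$ and
$$|r_i(x')|\le2|r_i(x')-r_i(x)|\le C|x-x'|.$$
Add $i$ to $S$ and replace $x'$ by its projection onto the new $X_S^*$. This increases $|x-x'|$ by at most a constant factor. There are at most $N$ such replacements, and by (5.1) all of them are possible if $\delta_0$ is small enough.

The final point $\bar x$ satisfies $|x-\bar x|\le C\operatorname{dist}(x,X^*)$ and $|r_i(\bar x)|\le2|r_i(x)|$ for all $i$. Hence
$$R(x,\bar x)\le3\sum_i|r_i(x)-r_i(\bar x)|\le C\operatorname{dist}(x,X^*),$$
and (5.1) completes this case.

*Case 2: (P) is nondegenerate.* Let $B=\{i:r_i(x^*)=0\}$. For $i\notin B$, let $P_i$ be the projection onto the orthogonal complement of the unit vector $y_i^*$. Then
$$\sum_{i\in B}|A_iz|^2+\sum_{i\notin B}|P_iA_iz|^2\ge c|z|^2.\tag{5.2}$$
Indeed, if the left side vanished at some $z\ne0$, then by (2.1) the point $x^*+tz$ would be optimal for small $t$.

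For $i\notin B$, the $i$th term of (2.1) is at least $|P_ir_i(x)|^2/(2F)$ when $f(x)\le F$. For $i\in B$ it is at least $c|r_i(x)|$. Together with (5.2), this gives
$$f(x)-f^*\ge c\Big(\sum_{i\in B}|r_i(x)|+|x-x^*|^2\Big)\quad\text{whenever }f(x)\le F.\tag{5.3}$$
For small $\delta_0$ we have $w_i(x)\ge c$ for $i\notin B$. Thus $R(x,x^*)\le\sum_B|r_i(x)|+C|x-x^*|^2$, and (5.3) applies. □

Our first rate concerns the nonsmooth problem.

**Theorem 5.1.** *There is $C$ such that, for all $x_0$, all $\varepsilon\in(0,1/2]$, and all $k\ge C\log(1/\varepsilon)$,*
$$f(x_k)-f^*\le f_\varepsilon(x_k)-f^*\le\begin{cases}\max\{(N+1)\varepsilon,\ Ck^{-1/(1-\alpha)}\},&\alpha<1,\\[2pt] \max\{(N+1)\varepsilon,\ Ce^{-k/C}\},&\alpha=1.\end{cases}$$
*In particular, with $\varepsilon=\delta/(N+1)$, accuracy $\delta\le1/2$ is reached in $O(\delta^{\alpha-1})$ iterations if $\alpha<1$. It is reached in $O(\log(1/\delta))$ iterations if $p=1$ or (P) is nondegenerate.*

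*Proof.* The sequence $h_k=f_\varepsilon(x_k)-f^*$ is positive and nonincreasing. Let $k_0\le C\lambda$ be given by Theorem 4.1 with $\eta=\delta_0/(2F)$, and put $\varepsilon_0=\delta_0/(2N)$. Consider $k\ge k_0$ with $h_k>(N+1)\varepsilon$.

There is $\bar x\in X^*$ with $R(x_k,\bar x)\le Ch_k^\alpha$. For $\varepsilon\le\varepsilon_0$ this follows from Lemma 5.2, since $h_k\le\delta_0$ by Lemma 5.1. For $\varepsilon>\varepsilon_0$ any $\bar x\in X^*$ will do, since $R\le4F^2/\varepsilon_0$ and $h_k>\varepsilon_0$.

Also $f_\varepsilon(x_k)-f_\varepsilon(\bar x)\ge h_k-N\varepsilon\ge h_k/(N+1)$. Lemma 3.1(a) and (b) now give
$$h_{k+1}\le h_k-ch_k^{2-\alpha}.$$
For $\alpha=1$ this is geometric decay. For $\alpha<1$, convexity of $t^{\alpha-1}$ gives $h_{k+1}^{\alpha-1}\ge h_k^{\alpha-1}+c(1-\alpha)$. The estimates follow for $k\ge2k_0$. □

The next two theorems are uniform versions of the convergence theorem of [3]. The proof of the first uses the logarithmic potential that Straszak and Vishnoi [18] employed for the damped iteration.

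**Theorem 5.2.** *There is $C$ such that, for all $x_0$, all $\varepsilon\in(0,1/2]$, and all $k\ge1$,*
$$f_\varepsilon(x_k)-f_\varepsilon(x_\varepsilon^*)\le\frac{C\log(1/\varepsilon)}{k}.$$

*Proof.* Denote the left side by $\Delta_k$. Theorem 5.1 and the bound $\Delta_k\le F$ give
$$\Delta_k\le(N+1)\varepsilon+C\lambda/k\qquad(k\ge1).$$
This suffices if $k\le4\lambda/\varepsilon$. Let $k>4\lambda/\varepsilon$ and $m=\lfloor k/2\rfloor$. Then $m\ge\lambda/\varepsilon$, so $\Delta_m\le C\varepsilon$.

Write $\bar r=r(x_\varepsilon^*)$, $\bar w_i=w_i(x_\varepsilon^*)$, and $q_i=w_i^{t+1}/w_i^t$. Since $\bar w_iw_i^{t+1}\ge\langle\bar r_i,r_i^{t+1}\rangle+\varepsilon^2$, identity (3.2) gives
$$\sum_i\bar w_iq_i\ge\langle y^t,\bar r\rangle+\sum_i\frac{\varepsilon^2}{w_i^t}=f_\varepsilon(x_t)-E_t.$$
We have $\log q\ge(q-1)-(q-1)^2/q$ for $q>0$. By Lemma 3.1(c), $\bar w_i(q_i-1)^2/q_i\le(F/\varepsilon)w_i^t|d_i^t|^2$. Therefore
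$$\sum_i\bar w_i\log q_i\ge\Delta_t-(1+F/\varepsilon)E_t.$$
Sum over $m\le t<k$ and use $\sum_{t\ge m}E_t\le2\Delta_m$. We obtain
$$(k-m)\Delta_k\le F\log(F/\varepsilon)+2(1+F/\varepsilon)\Delta_m\le C\lambda.\qquad\square$$

**Theorem 5.3.** *If (P) is nondegenerate, there is $C$ such that*
$$|x_k-x_\varepsilon^*|\le Ce^{-k/C}$$
*for all $x_0$, all $\varepsilon\in(0,1/2]$, and all $k\ge C\log(1/\varepsilon)$.*

*Proof.* The convex set $K_\varepsilon=\{x:f_\varepsilon(x)\le f^*+(N+1)\varepsilon\}$ contains $x_\varepsilon^*$. By Theorem 5.1 it contains $x_k$ for all $k\ge k_1$, where $k_1\le C\lambda$. We claim that
$$z^T\nabla^2f_\varepsilon(x')z\ge c\sum_i\frac{|A_iz|^2}{w_i(x)}\qquad(x,x'\in K_\varepsilon).\tag{5.4}$$
The left side equals $\sum_i(|A_iz|^2-\langle u_i,A_iz\rangle^2)/w_i$, with $w_i$ and $u_i=r_i/w_i$ evaluated at $x'$. Its $i$th term is at least $\varepsilon^2|A_iz|^2/w_i^3$. This proves (5.4) when $\varepsilon$ exceeds any fixed positive number.

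For small $\varepsilon$, (5.3) shows that on $K_\varepsilon$ we have $w_i\le C\varepsilon$ for $i\in B$ and $|x-x^*|\le C\sqrt\varepsilon$. For $i\notin B$ it follows that $w_i\ge c$, and that $u_i\to y_i^*$ uniformly on $K_\varepsilon$ as $\varepsilon\to0$. The left side of (5.4) is therefore at least
$$\frac c\varepsilon\sum_{i\in B}|A_iz|^2+c\sum_{i\notin B}|P_iA_iz|^2-o(1)|z|^2.$$
By (5.2), for small $\varepsilon$ this is at least $c(\varepsilon^{-1}\sum_B|A_iz|^2+|z|^2)$, which proves (5.4).

Taylor's formula at $x_\varepsilon^*$ now gives $\Delta_k\ge cR(x_k,x_\varepsilon^*)$ for $k\ge k_1$. By Lemma 3.1, $E_k\ge c\Delta_k$, and so $\Delta_k$ decreases geometrically with a ratio independent of $\varepsilon$. Since $R(x_k,x_\varepsilon^*)\ge c|x_k-x_\varepsilon^*|^2$, the result follows for $k\ge2k_1$. □

## 6. An Explicit Bound for Beams and Trusses

The beam and truss problems of [3] are $l_1$ problems, that is, $p=1$. Here a direct argument gives explicit constants.

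A nonzero vector of $L$ is *elementary* if its support is minimal. Every $v\in L$ is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of $v$ [17]. Define
$$\rho=\min\Big\{\frac{|\langle s,v\rangle|}{\|v\|_1}: v\text{ elementary},\ s\in\{-1,0,1\}^N,\ \langle s,v\rangle\ne0\Big\}\in(0,1].$$
Related condition numbers are surveyed in [7]. By Cramer's rule, an elementary vector is proportional to a vector of signed $n\times n$ minors of $A$. Thus $\rho\ge1/(NU)$ if $A$ is integral and these minors are at most $U$ in absolute value.

**Theorem 6.1.** *Let $p=1$ and $K=\min\{3^N,(2N+1)^{n+1}\}$. For all $b$, all $x_0$, and all $\varepsilon>0$,*
$$f(x_k)-f^*\le\frac{7N\varepsilon}{\rho}\qquad\text{whenever}\qquad k\ge\frac{648NK}{\rho^4}\log\Big(1+\frac{f_\varepsilon(x_0)}{\varepsilon}\Big).$$

*Proof.* Let $\eta=\rho/3$. Given $k$ and $\tau\ge\varepsilon/\eta$, put $H=\{i:|r_i^k|>\tau\}$ and let $S$ be its complement. Set $s_i=\operatorname{sign}r_i^k$ on $H$ and $s_i=0$ on $S$. On $H$ we have $|u_i-s_i|\le\varepsilon^2/w_i^2\le\eta$.

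By separation of convex sets, the system
$$\hat y\in L^\perp,\qquad\hat y_i=s_i\ \ (i\in H),\qquad|\hat y_i|\le\Lambda\ \ (i\in S)\tag{6.1}$$
is solvable if and only if $\langle s,v\rangle\le\Lambda\|v_S\|_1$ for all $v\in L$. By the decomposition above, it suffices to check elementary $v$.

*Case 1: (4.3) holds.* Take $\tau=\varepsilon/\eta$. For elementary $v$,
$$\langle s,v\rangle-\|v_S\|_1=\langle s-y^k,v\rangle-\|v_S\|_1\le2\eta\|v\|_1<\rho\|v\|_1.$$
The left side has the form $\langle s',v\rangle$ with $s'\in\{-1,0,1\}^N$, so it is nonpositive. Hence (6.1) has a solution with $\Lambda=1$. This solution is feasible for (D), and
$$f_\varepsilon(x_k)-f^*\le\sum_i(w_i-\hat y_ir_i^k)\le N(\varepsilon+2\tau)\le7N\varepsilon/\rho.$$
By descent, the bound holds at all later iterations too. It remains to count the iterations of the other kind.

*Case 2: (4.3) fails.* Then $E_k\ge\eta^2\varepsilon$, so we may take $\tau=E_k/\eta^3$. On $H$ we have $d_i^2\le E_k/w_i\le\eta^2$, and so $|y_i-s_i|\le2\eta$.

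Let $v$ be elementary. If $v_S=0$, then $|\langle s,v\rangle|=|\langle s-y^k,v\rangle|<\rho\|v\|_1$, whence $\langle s,v\rangle=0$. If $v_S\ne0$, then $\|v_S\|_1\ge\rho\|v\|_1$ by the definition of $\rho$. So (6.1) is solvable with $\Lambda=1/\rho$.

Fix one such solution $\hat y$ for each pattern $s$ that occurs, and let $V$ be the set of the values $-\langle b,\hat y\rangle$. The pattern is determined by which of the $2N$ affine functions $\pm r_i(x)-\tau$ are positive, and it is unchanged by a small increase of $\tau$. Since $2N$ hyperplanes divide $\mathbb R^{n+1}$ into at most $(2N+1)^{n+1}$ open cells, $|V|\le K$.

Write $t_k=f_\varepsilon(x_k)$ and $\varphi(t)=\operatorname{dist}(t,V)+\varepsilon$. Then
$$\varphi(t_k)\le\Big|\sum_i(w_i-\hat y_ir_i^k)\Big|+\varepsilon\le(N+1)\varepsilon+\frac{2N\tau}{\rho}\le\frac{3N\tau}{\rho}=\frac{81NE_k}{\rho^4}.$$
Thus $t_k-t_{k+1}\ge c_0\varphi(t_k)$, where $c_0=\rho^4/(162N)$. Since $\varphi$ is $1$-Lipschitz,
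$$\int_{t_{k+1}}^{t_k}\frac{dt}{\varphi(t)}\ge\frac{c_0}{1+c_0}\ge\frac{c_0}{2}.$$
On the other hand,
$$\int_0^{t_0}\frac{dt}{\varphi(t)}\le\sum_{\omega\in V}\int_0^{t_0}\frac{dt}{|t-\omega|+\varepsilon}\le2K\log(1+t_0/\varepsilon).$$
Case 2 therefore occurs at most $(4K/c_0)\log(1+t_0/\varepsilon)$ times. □

## 7. Examples

Three problems in one variable show the limits of the estimates in Section 5.

**Example 7.1: The Logarithm.** Let $f(x)=|x|+|2x-2|$ and $x_0=0$. This problem is nondegenerate, with $x^*=1$. As long as $0\le x_k\le1/2$,
$$0<x_{k+1}=\frac{4w_1}{w_2+4w_1}\le4(x_k+\varepsilon).$$
Hence $x_k\le\frac43(4^k-1)\varepsilon\le1/2$ whenever $4^k\le3/(8\varepsilon)$. For these $k$ we have $f(x_k)-f^*\ge1/2$ and $\Delta_k\ge1/2-2\varepsilon$. So $\log(1/\varepsilon)$ cannot be replaced by a function of smaller order in any of Theorems 5.1–5.3.

**Example 7.2: The Power of $k$.** Let $f(x)=|x|+|x-1|$ and $x_0=0$. Here $x_\varepsilon^*=1/2$ and $0<x_{k+1}=w_1/(w_1+w_2)\le w_1$, so $x_k\le\varepsilon\sqrt k$. Given $k$, take $\varepsilon=1/(4\sqrt k)$. Since $f_\varepsilon''\ge\varepsilon^2$ on $[0,1]$,
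$$|x_k-x_\varepsilon^*|\ge\frac14,\qquad\Delta_k\ge\frac{\varepsilon^2}{32}=\frac1{512k}.$$
Thus no higher power of $k$ is possible in Theorem 5.2, and uniqueness cannot be dropped from Theorem 5.3.

**Example 7.3: Strict Complementarity.** Let $f(x)=|x|+((2x-1)^2+3)^{1/2}$ and $x_0=1/2$. The unique solution is $x^*=0$, and it is not strictly complementary. We have $f(x)-f^*\ge\frac34x^2$ on $[0,1]$, and (5.1) holds with $\gamma=1/2$. The iterates stay in $(0,1/2]$ and satisfy
$$\frac1{x_{k+1}}=2+\frac{w_2}{2w_1}\le2+\frac{1+\varepsilon^2/8}{x_k}.$$
For $k\le8/\varepsilon^2$ this gives $1/x_k\le6(k+1)$, and hence
$$f(x_k)-f^*\ge\frac1{48(k+1)^2}.$$
The iteration count $O(\delta^{-1/2})$ of Theorem 5.1 is therefore sharp for $\alpha=1/2$. Sublinear convergence of this kind was observed by Katz [12] for the unsmoothed Weiszfeld iteration.
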